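\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\drn}{{!n}}
\newcommand{\Der}{\mathcal{D}}
\newcommand{\game}{\mathcal{G}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Nash Equilibria of Derangement Degree via Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orzech and Rinard showed that for each $n\ge4$ some $n$-player $2$-action game with integer payoffs has exactly one Nash equilibrium, in which every probability has a minimal polynomial of degree $\drn$ (the derangement number) with Galois group $S_\drn$ and no zero coefficient. We give a simpler proof, in which the pigeonhole principle and the quadratic formula take the place of the BKK theorem and Esterov's monodromy theorem. Beyond the inverse function theorem and basic algebra and Galois theory, the only result it quotes is Hilbert's irreducibility theorem.
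\end{abstract}

\section{Introduction}

In~\cite{OR25}, Orzech and Rinard constructed games with any number $n\ge4$ of players whose only Nash equilibrium (NE) cannot be written in radicals. In~\cite{OR26} they raised the algebraic degree of the equilibrium probabilities to $\drn$, the number of \emph{derangements} (fixed-point-free permutations) of $[n]=\{1,\ldots,n\}$.

This note gives a simpler proof of the latter result in its full form:

\begin{proposition}[Orzech and Rinard~\cite{OR26}]\label{prop:main}
Let $n\ge4$. Some $n$-player $2$-action game with integer payoffs has exactly one NE $y=(y_1,\ldots,y_n)$, this NE is fully mixed, and the minimal polynomial over $\Q$ of each $y_j$ has:
\begin{enumerate}
    \item degree $\drn$,
    \item Galois group $S_\drn$,
    \item $\drn+1$ nonzero coefficients.
\end{enumerate}
\end{proposition}

The proof in~\cite{OR26}, the only earlier one we know of, works with all $n2^{n-1}$ coefficients of a generic game. It counts the solutions of the indifference equations with the BKK theorem~\cite{Ber,Kou} and obtains their Galois group from Esterov's theorem on sparse systems~\cite{Est}. It then uses a compactness argument for the uniqueness of the NE, a translation argument for item~3, and Hilbert's theorem with $p$-adic weak approximation to reach rational payoffs.

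We use only $n$ parameters $t_1,\ldots,t_n$. For suitable constants $b_{ij}$, our indifference equations are
\[
\prod_{j\ne i}(b_{ij}-x_j)=t_i\qquad(i\in[n]).
\]
At $t=0$ there is one evident solution for each derangement. All these solutions have positive coordinates, which gives item~3, and only one lies in the unit cube, which gives uniqueness. When just two of the $t_i$ are nonzero, the system breaks into linear and quadratic equations. Changing the sign of one square root exchanges two solutions and fixes the others, and these transpositions generate $S_\drn$. Like~\cite{OR26}, we finish with Hilbert's theorem and give no bound on the size of the payoffs.

Several ingredients are borrowed. From~\cite{OR26} we keep the plan of specializing a generic Galois group, the use of $2$-transitivity to separate coordinates, and the cyclic pattern of best responses, an $n$-player form of Jordan's matching pennies~\cite{Jor}. Games whose equations are products of linear factors go back to McKelvey and McLennan~\cite{MM}, and Hertling and Vuji\'c~\cite{HV} study the $2$-action case. The product system at $t=0$ also appears in the appendix of~\cite{OR26}, where it serves only to separate coordinates. Obtaining a transposition from a double root is a standard method~\cite{Har}. We also reprove two known facts: that a specialized Galois group embeds in the generic one, by the resolvent argument of~\cite{vdW}, and that the derangements are connected by transpositions (see~\cite{DGH} on permutations with restricted positions). Our contribution is to compute the Galois group from the quadratic equations, and to choose the constants so that this one family supplies every other part of the proof.

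\section{Use of AI}

The proof and the text were produced by an AI model (Claude), which was given~\cite{OR26} and asked for a simpler proof. No step relies on machine computation. The argument has not been independently verified.

\section{Definitions}

Fix $n\ge4$. Let $\Der$ be the set of derangements of $[n]$ and let $D=|\Der|=\drn$. The index $n+1$ stands for $1$, and $\|\cdot\|$ is the maximum norm on $\C^n$.

Let $f_1,\ldots,f_n$ be real multi-affine polynomials in $x_1,\ldots,x_n$ such that $f_i$ does not involve $x_i$. They define a game in which player $i$ receives $a_if_i(a)$ at the action profile $a\in\{0,1\}^n$. If each player $j$ independently picks action $1$ with probability $x_j$, then player $i$ expects $x_if_i(x)$. Hence $x\in[0,1]^n$ is a NE exactly when, for all $i$,
\begin{equation}\label{eq:ne}
f_i(x)>0\ \Rightarrow\ x_i=1,\qquad f_i(x)<0\ \Rightarrow\ x_i=0.
\end{equation}
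In particular, a \emph{fully mixed} profile $x\in(0,1)^n$ is a NE exactly when all the $f_i$ vanish at $x$.

The next lemma provides the constants of our games.

\begin{lemma}\label{lem:b}
There are numbers $b_{ij}$ ($i,j\in[n]$, $i\ne j$), with $b_{i,i+1}=\frac12$ and all other $b_{ij}$ integers $\ge2$, that have the following property. For each $i$, the products
\[
A_i(m)=\prod_{j\ne i}\bigl(b_{ij}-b_{m(j),j}\bigr),
\]
indexed by the maps $m:[n]\setminus\{i\}\to[n]\setminus\{i\}$ without fixed points, are nonzero and pairwise distinct.
\end{lemma}
\begin{proof}
Regard the $b_{ij}$ with $j\ne i+1$ as indeterminates, so that each column of $(b_{ij})$ has just one constant entry. For fixed $i$, the differences $b_{ij}-b_{lj}$ (with $i,j,l$ distinct) have degree $1$, and no two involve the same set of indeterminates. By unique factorization, the $A_i(m)$ are distinct nonzero polynomials. We therefore need only avoid the zeros of one nonzero polynomial, the product of all $A_i(m)$ and all $A_i(m)-A_i(m')$ with $m\ne m'$. Some tuple of integers $\ge2$ does so.
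\end{proof}

Fix such $b_{ij}$. Each difference $b_{ij}-b_{lj}$ is a factor of some $A_i(m)$. So the entries of a column are distinct, and hence at least $1$ apart.

\paragraph{A family of product games:}
Define $h=(h_1,\ldots,h_n):\C^n\to\C^n$ by
\[
h_i(x)=\prod_{j\ne i}(b_{ij}-x_j).
\]
For $t\in\R^n$, let $\game(t)$ be the game with $f_i=t_i-h_i$ for $i<n$ and $f_n=h_n-t_n$. Its fully mixed NEs are the solutions of $h(x)=t$ in $(0,1)^n$.

For $\sigma\in\Der$, define the point $p^\sigma$ by $p^\sigma_{\sigma(i)}=b_{i,\sigma(i)}$ for all $i$. Because column entries are at least $1$ apart, so are these $D$ points, and
\begin{equation}\label{eq:factor}
\text{the factor $b_{ij}-x_j$ of $h_i$ vanishes at $p^\sigma$ if and only if $j=\sigma(i)$.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:main}}

We proceed in four steps. The first finds all solutions of $h(x)=t$ for small $t$ and computes their Galois group over $\Q(t_1,\ldots,t_n)$.

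\begin{proposition}[One solution per derangement]\label{prop:count}
There are a polydisc $B=\{t\in\C^n:\|t\|<\varepsilon\}$ with $0<\varepsilon<\frac12$ and holomorphic maps $r^\sigma:B\to\C^n$ ($\sigma\in\Der$) such that, for each $t\in B$, the solutions of $h(x)=t$ in $\C^n$ are exactly the $D$ distinct points $r^\sigma(t)$. Moreover, $r^\sigma(0)=p^\sigma$ and $\|r^\sigma(t)-p^\sigma\|<\frac14$.
\end{proposition}
\begin{proof}
By~\eqref{eq:factor}, row $i$ of the Jacobian matrix of $h$ at $p^\sigma$ has exactly one nonzero entry, in column $\sigma(i)$. So this matrix is invertible, and $h(p^\sigma)=0$. The inverse function theorem gives $0<\delta\le\frac14$ such that $h$ is injective on each of the disjoint sets $U_\sigma=\{x:\|x-p^\sigma\|<\delta\}$. For small enough $\varepsilon\le\delta^{n-1}$ it also gives holomorphic maps $r^\sigma:B\to U_\sigma$ with $h(r^\sigma(t))=t$.

Conversely, suppose $h(x)=t\in B$. As $|h_i(x)|<\delta^{n-1}$, each $i$ has an index $\sigma(i)\ne i$ with $|b_{i,\sigma(i)}-x_{\sigma(i)}|<\delta$. No $x_j$ is within $\delta$ of two entries of column $j$, so $\sigma$ is injective and thus a derangement. Then $x\in U_\sigma$, and so $x=r^\sigma(t)$.
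\end{proof}

Inside the field of meromorphic functions on $B$, let $K=\Q(t_1,\ldots,t_n)$, and let $L$ be generated over $K$ by all the coordinates $r^\sigma_j$.

\begin{lemma}\label{lem:galois}
$L/K$ is a finite Galois extension, and its group $G$ permutes the tuples $r^\sigma$ faithfully.
\end{lemma}
\begin{proof}
The field $\Q(r^\sigma_1,\ldots,r^\sigma_n)$ has transcendence degree at most $n$, and it contains $K$ because $t=h(r^\sigma)$. So it is algebraic over $K$, and $L$ lies in an algebraic closure $\Omega$ of $K$. Choose $t^0\in B$ with coordinates algebraically independent over $\Q$. The map $t\mapsto t^0$ extends to an embedding $\Omega\to\C$, so by Proposition~\ref{prop:count} the system $h(x)=t$ has at most $D$ solutions in $\Omega^n$. These must be the $r^\sigma$. Every $K$-automorphism of $\Omega$ therefore permutes the $r^\sigma$, whose coordinates generate $L$.
\end{proof}

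We view $G$ as a subgroup of $\Sym(\Der)$, writing $g(r^\sigma)=r^{g(\sigma)}$.

\begin{proposition}[Transpositions from quadratic equations]\label{prop:swap}
Fix $i\ne k$ and write $\sigma'=\sigma\circ(i\;k)$. For every pair $\{\sigma,\sigma'\}\subseteq\Der$, the transposition of $\Der$ that exchanges $\sigma$ and $\sigma'$ lies in $G$.
\end{proposition}
\begin{proof}
For a holomorphic function $\phi$ on $B$, let $\tilde\phi$ be its restriction to the bidisc on which $t_l=0$ for all $l\ne i,k$. Let $K_0=\Q(t_i,t_k)$, and let $L_0$ be generated over $K_0$ by the coordinates of all the $\tilde r^\sigma$. The tuples $\tilde r^\sigma$ are distinct, since they differ at $0$.

\emph{Solving the restricted system.}
Take any $\sigma\in\Der$, and put $x=\tilde r^\sigma$, $u=\sigma(i)$ and $v=\sigma(k)$. For $l\ne i,k$ we have $h_l(x)=0$, and by~\eqref{eq:factor} only the factor with index $\sigma(l)$ can vanish identically. Hence $x_j=p^\sigma_j$ for all $j\ne u,v$. It remains to solve $h_i(x)=t_i$ and $h_k(x)=t_k$ for $x_u$ and $x_v$.

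If $\sigma'\notin\Der$, then $v=i$ or $u=k$, and by symmetry we may assume $v=i$. Then $h_i$ does not involve $x_v$. The first equation is linear in $x_u$, and once it is solved the second is linear in $x_v$. Both leading coefficients are nonzero by~\eqref{eq:factor}, so $\tilde r^\sigma\in K_0^n$.

If $\sigma'\in\Der$, then $u,v\notin\{i,k\}$. In the coordinates
\[
X=\frac{b_{iu}-x_u}{b_{iu}-b_{ku}},\qquad Y=\frac{b_{iv}-x_v}{b_{iv}-b_{kv}},
\]
the two equations read
\[
A\,XY=t_i,\qquad C\,(1-X)(1-Y)=t_k,
\]
where $A$ and $C$ are nonzero rationals. Explicitly, $A=A_i(m)$, where $m(u)=m(v)=k$ and $m(j)=\sigma^{-1}(j)$ for $j\ne i,u,v$. Thus $X$ and $Y$ are the two roots of $Z^2-(1+t_i/A-t_k/C)Z+t_i/A$, whose discriminant is
\[
\Delta=\Bigl(1+\frac{t_i}{A}-\frac{t_k}{C}\Bigr)^2-\frac{4t_i}{A}.
\]
The tuple $\tilde r^{\sigma'}$ has the same coordinates outside $u,v$ and solves the same two equations, so it corresponds to the other ordering of the roots. Therefore $\tilde r^\sigma$ and $\tilde r^{\sigma'}$ generate $K_0(\sqrt\Delta)$, and changing the sign of $\sqrt\Delta$ exchanges them.

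\emph{Changing one sign.}
Each $\Delta$ is irreducible in $\Q[t_i,t_k]$, since an invertible affine change of variables turns it into $s_1^2-s_2$. Also, $\Delta$ determines its pair $\{\sigma,\sigma'\}$. Indeed, $\Delta|_{t_k=0}=(1-t_i/A)^2$ determines $A$, which determines $m$ by Lemma~\ref{lem:b}. From $m$ we read off $\{u,v\}=m^{-1}(k)$ and $\sigma^{-1}(j)$ for $j\ne i,u,v$, and then $\sigma^{-1}(i)$ is the one unused element of $[n]\setminus\{i,k\}$.

As all the discriminants have constant term $1$, those of different pairs are non-associate irreducibles. So no nonempty product of distinct ones is a square in $K_0$, and the signs of their square roots can be changed independently. Consequently, if $\tau$ is the transposition of any one pair, some $K_0$-automorphism $\theta$ of $L_0$ satisfies $\theta(\tilde r^\sigma)=\tilde r^{\tau(\sigma)}$ for all $\sigma\in\Der$.

\emph{Lifting to $G$.}
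If $\phi\in K$ is holomorphic on $B$, then $\tilde\phi\in K_0$. To see this, write $q_1\phi=q_2$ with coprime $q_1,q_2\in\Q[t]$. A variable $t_l$ dividing $q_1$ would also divide $q_2$. So $q_1$ stays nonzero, and $\phi$ stays rational, when we set $t_l=0$. Repeat this for each $l\ne i,k$.

Now take indeterminates $T$ and $w_{\sigma,j}$, and put
\[
\ell_g=\sum_{\sigma,j}w_{\sigma,j}\,r^{g(\sigma)}_j\quad(g\in\Sym(\Der)),\qquad R=\prod_{g\in G}(T-\ell_g).
\]
The coefficients of $R$ are holomorphic on $B$ and, being fixed by $G$, lie in $K$. Those of $\tilde R$ thus lie in $K_0$. Hence $\theta$, acting on coefficients, sends the root $\tilde\ell_{\mathrm{id}}$ of $\tilde R$ to a root of $\tilde R$. That is, $\tilde\ell_\tau=\tilde\ell_g$ for some $g\in G$. Since the $\tilde r^\sigma$ are distinct, $\tau=g$.
\end{proof}

\begin{proposition}[Full symmetric group]\label{prop:sym}
$G=\Sym(\Der)$.
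\end{proposition}
\begin{proof}
Call two derangements adjacent if they have the form $\sigma$ and $\sigma\circ(i\;k)$. The transpositions along the edges of a finite connected graph generate the symmetric group on its vertices. By Proposition~\ref{prop:swap} it thus suffices to show that this graph on $\Der$ is connected.

If $i$ and $k$ lie in different cycles of $\sigma$, composing with $(i\;k)$ merges these cycles. So every derangement is connected to an $n$-cycle. The $n$-cycles $(c_1\,c_2\,c_3\cdots c_n)$ and $(c_2\,c_1\,c_3\cdots c_n)$ are both adjacent to $(c_1\,c_2)(c_3\cdots c_n)$, which is a derangement because $n\ge4$. We can therefore exchange any two consecutive entries of an $n$-cycle, and such exchanges connect all $n$-cycles.
\end{proof}

The second step identifies the equilibrium. Let $\gamma\in\Der$ be the cycle $i\mapsto i+1$, so that $p^\gamma=(\frac12,\ldots,\frac12)$.

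\begin{proposition}[Unique NE]\label{prop:unique}
For real $t\in B$, the only NE of $\game(t)$ is $r^\gamma(t)$, and it is fully mixed.
\end{proposition}
\begin{proof}
On $[0,1]^n$, $h_i$ is the product of $\frac12-x_{i+1}$ and factors that are at least $1$. So $h_i\ge\frac12>t_i$ when $x_{i+1}=0$, and $h_i\le-\frac12<t_i$ when $x_{i+1}=1$. By~\eqref{eq:ne}, a NE with $x_{i+1}\in\{0,1\}$ has $x_i=x_{i+1}$ if $i<n$, and $x_n=1-x_1$ if $i=n$. If one coordinate of a NE were in $\{0,1\}$, all would be, and $x_1=\cdots=x_n=1-x_1$, which is impossible. The NEs are therefore the solutions of $h(x)=t$ in $(0,1)^n$.

For $\sigma\ne\gamma$, some coordinate of $p^\sigma$ is at least $2$, so $r^\sigma(t)\notin(0,1)^n$. The remaining solution $r^\gamma(t)$ is the only one within $\frac14$ of $p^\gamma$. It thus equals its complex conjugate and lies in $(0,1)^n$.
\end{proof}

The third step passes to single coordinates. Put $P_j(t,T)=\prod_{\sigma\in\Der}\bigl(T-r^\sigma_j(t)\bigr)$.

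\begin{proposition}[Coordinate polynomials]\label{prop:P}
Each $P_j$ lies in $K[T]$, is separable, has Galois group $S_D$ over $K$, and has $D+1$ nonzero coefficients.
\end{proposition}
\begin{proof}
$G$ permutes the factors of $P_j$, so $P_j\in K[T]$. If two of the functions $r^\sigma_j$ were equal, all would be, since $G=\Sym(\Der)$ is $2$-transitive. But their values at $t=0$ run through the $n-1$ distinct entries of column $j$. So $P_j$ has $D$ distinct roots, and $G$ induces every permutation of them. Finally, all roots of $P_j(0,T)$ are positive, so no coefficient of $P_j$ vanishes at $t=0$.
\end{proof}

The fourth step chooses a rational value of $t$. We use Hilbert's irreducibility theorem for integer points; see~\cite{Hil} or~\cite[Sections~3.3 and~3.4]{Ser}.

\begin{theorem}[Hilbert]\label{thm:hit}
Let $F_1,\ldots,F_s\in\Q(z_1,\ldots,z_n)[T]$ be monic and separable, and let $q\in\Q[z_1,\ldots,z_n]$ be nonzero. There is $z^*\in\Z^n$ with $q(z^*)\ne0$ such that each $F_j(z^*,T)$ is defined and its Galois group over $\Q$ is isomorphic to that of $F_j$ over $\Q(z_1,\ldots,z_n)$.
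\end{theorem}

\begin{proposition}[Choosing a rational $t$]\label{prop:spec}
There is $t^*\in B\cap\Q^n$ such that each $P_j(t^*,T)$ lies in $\Q[T]$, is irreducible, has Galois group $S_D$, and has $D+1$ nonzero coefficients.
\end{proposition}
\begin{proof}
Fix an integer $N>1/\varepsilon$ and substitute $t_i=1/(Nz_i)$, so that $K=\Q(z_1,\ldots,z_n)$. Let $q$ be the product of $z_1\cdots z_n$ and the numerators, in these variables, of all coefficients of $P_1,\ldots,P_n$. By Proposition~\ref{prop:P}, Theorem~\ref{thm:hit} applies to the $P_j$ and $q$. The resulting $z^*_i$ are nonzero integers, so $t^*_i=1/(Nz^*_i)$ defines a point of $B$. Each $P_j(t^*,T)$ has $D+1$ nonzero rational coefficients and Galois group $S_D$. A polynomial of degree $D$ with this group is irreducible.
\end{proof}

Multiply the payoffs of $\game(t^*)$ by a positive common denominator. They become integers, and the NEs do not change. By Proposition~\ref{prop:unique}, the only NE is the fully mixed profile $y=r^\gamma(t^*)$. Each $y_j$ is a root of $P_j(t^*,T)$, which by Proposition~\ref{prop:spec} is its minimal polynomial and satisfies items 1--3. Proposition~\ref{prop:main} follows.\qed

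\end{document}
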